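# Which Signals Bring Every Source-Seeking Swarm to Rest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a rigid, non-degenerate robot swarm in $\mathbb R^n$, $n\ge2$, that follows the ascending direction computed from its own measurements. Among smooth, positive, decaying signals whose only critical point is a non-degenerate maximum, we show that every swarm has a globally asymptotically stable rest point if and only if the signal is Gaussian. For any other such signal, arbitrarily small swarms of $n+2$ robots can have an unstable rest point and, if $n\ge3$, can move periodically forever. The number $n+2$ is optimal. In the plane, periodic motion is impossible for swarms of all sizes if and only if the signal is log-concave. Finally, for power-law signals in space, we construct arbitrarily small swarms of eleven robots that are trapped in an attracting cycle away from the source.

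## I. Introduction

A team of robots can climb a scalar field without measuring its gradient, by comparing the intensities recorded at different positions [4], [5]. Acuaviva, Garcia de Marina and Jimenez [1] study a rule that applies to any non-degenerate formation: weight the position of each robot relative to the centroid by its reading, and move along the sum. Their guarantee for this rule requires a small swarm. Their simulations, however, converge for random and even nearly degenerate formations. Those simulations use two kinds of signal, Gaussians and quadratic forms.

In this work, we ask which signals have the property that *every* formation converges, and we find that the simulated signals are the exceptional ones. Among the decaying signals of Definition 2.1, only Gaussians give every swarm a globally stable rest point. In space, every other such signal admits arbitrarily small five-robot swarms that never stop (Theorem 3.2). In the plane, the absence of periodic motion characterises log-concavity instead (Theorem 3.5). For inverse-square signals in space, the periodic motion can be attracting and arbitrarily far from the source (Theorem 4.1).

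The closest earlier results are those of [1] and [2], with a distributed version in [3]. They treat the measured direction as a perturbation of its linearisation. For instance, [2, Proposition 1] gives ascent on a compact set avoiding the source when the radius of the swarm is below a threshold that depends on its shape. Such estimates are sufficient conditions, and do not describe the motion when they fail. Outside robotics, our question recalls Gauss's characterisation of the normal law through the sample mean [6] and the well-posedness of generalised centres of mass [7]. Both concern critical points of a potential, whereas the field of a swarm generally has no potential.

Our analysis concerns the measured direction itself. The main observation is that a thin swarm drifts sideways, and that this drift can be shaped by pole placement unless the signal satisfies a certain identity along short chords. That identity forces the signal to be Gaussian. Since the small swarms we construct are thin, they do not conflict with the guarantees for a fixed shape.

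## II. The settling problem

### A. Preliminaries and problem formulation

Throughout, $n\ge2$, $H_\sigma$ is the Hessian of $\sigma$, and $F'$ is the Jacobian of a vector field $F$.

**Definition 2.1.** A *signal* is a $C^\infty$ function $\sigma:\mathbb R^n\to(0,\infty)$ that tends to zero at infinity, has bounded first and second derivatives, and has exactly one critical point $r^*$, at which $H_\sigma$ is negative definite. It is *Gaussian* if $\log\sigma$ is a quadratic polynomial, and *log-concave* if $\log\sigma$ is concave.

This is the class used in [1], with smoothness and the non-degeneracy of the maximum added. The decay of $\sigma$ and the bound on $H_\sigma$ imply that $\nabla\sigma\to0$ at infinity.

**Definition 2.2.** A *geometry* is a list $X=(x_1,\dots,x_N)$ of distinct vectors with zero sum. Its *radius* is $D=\max_i|x_i|$. A *swarm* is a geometry that is non-degenerate, that is, one that spans $\mathbb R^n$.

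The robots are at $r+x_i$, where $r$ is the centroid. In the free dynamics of [1], each moves with velocity $\hat L_\sigma=\frac1{ND^2}\sum_i\sigma(r+x_i)x_i$. The geometry is therefore constant, and after rescaling time the centroid obeys

$$\dot r=F_X(r):=\sum_{i=1}^N\sigma(r+x_i)\,x_i.\tag{1}$$

A *rest point* is a zero of $F_X$. It need not coincide with the source. *Periodic orbits* are always non-constant.

**Problem 2.3.** For which signals does every swarm have a globally asymptotically stable rest point? For which signals does no swarm have a periodic orbit?

The problem is affinely invariant. Indeed, for invertible $A$, the signal $\sigma(Ar+b)$ and the geometry $(A^{-1}x_i)$ produce the field $A^{-1}F_X(Ar+b)$.

### B. The divergence of the ascending direction

Put $\psi=\log\sigma$. The field $Y=F_X/\sigma$ has the same orbits as $F_X$.

**Lemma 2.4.** *For a log-concave signal and any swarm, $\operatorname{div}Y\le0$ everywhere, with strict inequality at every rest point.*

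*Proof.* Differentiating gives

$$\operatorname{div}Y(r)=\sum_i\frac{\sigma(r+x_i)}{\sigma(r)}\;x_i\cdot\big(\nabla\psi(r+x_i)-\nabla\psi(r)\big),$$

and each term is non-positive by concavity. Suppose that the sum vanishes at a rest point $c$, and let $g=\nabla\psi(c)$. Then $\psi$ is affine on each segment $[c,c+x_i]$, so

$$0=g\cdot Y(c)=\sum_i(g\cdot x_i)\big(\exp(g\cdot x_i)-1\big).$$

All these terms are non-negative and the $x_i$ span, so $g=0$. Thus $c=r^*$ and $\sigma(r^*+x_i)=\sigma(r^*)$ for all $i$, contradicting the uniqueness of the maximum. ∎

## III. Convergence results

### A. Gaussian signals

We begin with the easy implication. The gradient identity in its proof is of a kind familiar from the mean-shift algorithm [8].

**Proposition 3.1.** *For a Gaussian signal, every swarm has a globally asymptotically stable rest point. If the swarm is centrally symmetric, this point is the source.*

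*Proof.* We may assume that $\sigma(r)=\sigma(0)\exp(-|r|^2/2)$. Then

$$F_X=-\sigma\nabla Z,\qquad Z(r)=\sum_i\exp\big(-x_i\cdot r-|x_i|^2/2\big).$$

The $x_i$ span and have zero sum, so $Z$ is strictly convex and tends to infinity with $|r|$. Hence $Z$ is a proper strict Lyapunov function for its unique minimiser. For a centrally symmetric swarm, $Z$ is even. ∎

Our main result is that no other signal behaves in this way, even for swarms that are small and have few robots.

**Theorem 3.2.** *Let $\sigma$ be a signal, and fix $N\ge n+2$ and $D_0>0$. Consider the swarms of $N$ robots with radius less than $D_0$. The following are equivalent:*

- *(a) $\sigma$ is Gaussian;*
- *(b) every such swarm has a globally asymptotically stable rest point;*
- *(c) no such swarm has an unstable rest point.*

*If $N\ge n+3$, they are also equivalent to:*

- *(d) no such swarm has more than one rest point.*

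*If $n\ge3$, for any $N\ge n+2$, they are also equivalent to:*

- *(e) no such swarm has a periodic orbit.*

The proof is given in the Appendix. The next result shows that $n+2$ cannot be lowered.

**Proposition 3.3.** *For every radial signal $\sigma(r)=f(|r|^2)$, every swarm of $n+1$ robots has a globally asymptotically stable rest point.*

*Proof.* The function $f$ is strictly decreasing. Since the robots form a simplex, there is a point $c$ for which all $|c+x_i|$ are equal. Put $y=r-c$. Then $|r+x_i|^2=s+2y\cdot x_i$, where $s$ is the mean of the numbers $|r+x_i|^2$. For $y\ne0$,

$$y\cdot\dot y=\sum_i\big(f(s+2y\cdot x_i)-f(s)\big)(y\cdot x_i)<0.\qquad∎$$

**Remark 3.4.** The quadratic forms simulated in [1] also appear in the proof, as the case $\lambda=0$ of Lemma A.2. For them, (1) is a stable affine system. They are absent from Theorem 3.2 because they do not tend to zero at infinity.

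### B. Planar swarms

Condition (e) is different in the plane.

**Theorem 3.5.** *Let $\sigma$ be a signal on $\mathbb R^2$, and allow swarms of any radius and any number of robots. The following are equivalent:*

- *(i) $\sigma$ is log-concave;*
- *(ii) every bounded trajectory of every swarm converges to a rest point;*
- *(iii) no swarm has a periodic orbit.*

*Proof.* Clearly (ii) implies (iii). We use standard Poincaré–Bendixson theory [9].

*(i) implies (ii).* A periodic orbit would enclose a rest point, and the flux of $Y$ across the orbit would be zero. Lemma 2.4 excludes this.

Let $\Omega$ be the $\omega$-limit set of a bounded trajectory, and suppose that $p\in\Omega$ is not a rest point. The trajectory crosses a short open transversal $\Gamma$ through $p$ at successive points $p_k$, which converge monotonically to $p$. Let $U_k$ be the closed region bounded by the arc from $p_k$ to $p_{k+1}$ and the segment $[p_k,p_{k+1}]$. As $\operatorname{div}Y\le0$, the field points into $U_k$ along this segment. Thus $U_k$ is positively invariant and contains the part $\Gamma'$ of $\Gamma$ beyond $p$.

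The set $O$ swept out by $\Gamma'$ in positive time is open, bounded, positively invariant and contained in every $U_k$. So $\int_O|\operatorname{div}Y|$ is at most the inward flux through $[p_k,p_{k+1}]$, which tends to zero. Hence the flow of $Y$ preserves area on $O$, and Poincaré's recurrence theorem gives a recurrent point in $O$. It is not a rest point, so in the plane it is periodic, a contradiction.

Thus $\Omega$ is a compact connected set of rest points. Suppose that it is not a single point, and take $p\in\Omega$. Since $p$ is not isolated, $Y'(p)$ has a zero eigenvalue, and the other eigenvalue is negative by Lemma 2.4. By the reduction principle [10], the flow near $p$ is topologically equivalent to a system $\dot\xi=h(\xi)$, $\dot\zeta=-\zeta$. In these coordinates $\Omega$ contains an interval of the $\xi$-axis, on which $h=0$. The trajectory enters the strip over the interior of this interval, and then converges to one point. This is again a contradiction.

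*(iii) implies (i).* Suppose that $\psi$ is not concave. Sacksteder's theorem [11] states that a complete, connected, smooth surface in $\mathbb R^3$ whose Gaussian curvature is non-negative, and positive somewhere, bounds a convex set. The graph of $\psi$ has positive curvature above $r^*$, so there is a point $c$ with $\det H_\psi(c)<0$. Choose linear coordinates in which $H_\psi(c)=\operatorname{diag}(1,-1)$.

There is a vector $x=(t,0)$ with $t\big(\partial_1\psi(c+x)-\partial_1\psi(c)\big)<0$. Otherwise $\psi$ would lie above its tangent along the horizontal line through $c$, although it tends to $-\infty$ at both ends. After reflecting the second axis if necessary, the Jacobian of $x\,\sigma(r+x)/\sigma(r)$ at $c$ is therefore $\tau\left(\begin{smallmatrix}-4&-\beta\\0&0\end{smallmatrix}\right)$ with $\tau>0$ and $\beta\ge0$. For $|\theta|\le1/2$, define

$$Y_\theta(r)=\frac{\sigma(r+x)}{\sigma(r)}x+b_\theta+P_\theta\nabla\psi(r),\qquad P_\theta=\tau\begin{pmatrix}5+\theta&2\\2&1\end{pmatrix},$$

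where $b_\theta$ is chosen so that $Y_\theta(c)=0$. Then

$$Y_\theta'(c)=\tau\begin{pmatrix}1+\theta&-2-\beta\\2&-1\end{pmatrix}$$

has non-real eigenvalues with real part $\tau\theta/2$.

We now approximate $\sigma Y_\theta$ by the field of a swarm. The matrix $P_\theta$ is positive definite; let $y_1,y_2$ be the columns of $(P_\theta/2)^{1/2}$. For a large integer $k$, place

- $k^2$ robots at $x$;
- $k^3$ robots at $b_\theta/k$;
- $k^4$ robots at each of the four points $\pm y_l/k$;
- one robot at $-k^2(x+b_\theta)$.

These vectors span the plane and have zero sum. As $k\to\infty$, we have $k^{-2}F_X\to\sigma Y_\theta$ in $C^1$ near $c$, uniformly in $\theta$. The last robot contributes nothing in the limit, because either $|x+b_\theta|\le1/k$ or its distance from the centroid exceeds $k$. Coincident robots can be separated for all $\theta$ by small generic displacements, independent of $\theta$ and with zero sum, since a smooth planar curve has measure zero.

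We obtain a smooth family of swarms with a branch of foci, attracting at $\theta=-1/2$ and repelling at $\theta=1/2$. Let $\Lambda_\theta$ be the first-return map on the horizontal ray from the focus. For a sufficiently small fixed $\rho>0$, the value $\Lambda_\theta(\rho)$ is defined and continuous for all $|\theta|\le1/2$, and $\Lambda_{-1/2}(\rho)<\rho<\Lambda_{1/2}(\rho)$. Some intermediate swarm thus has a periodic orbit. ∎

**Corollary 3.6.** *If $\sigma$ is a planar signal with $-m_+I\preceq H_\psi\preceq-m_-I$ for constants $m_\pm>0$, then every trajectory of every swarm converges to a rest point.*

*Proof.* With $s_i=\nabla\psi(r)\cdot x_i$, Taylor's theorem gives $\nabla\psi\cdot Y=\sum_is_i\exp(s_i-R_i)$, where $0\le R_i\le m_+D^2/2$. Each term is at least $-1$, and $\max_is_i\to\infty$ as $|r|\to\infty$. So $\psi$ increases along trajectories outside a compact set. All trajectories are therefore bounded, and Theorem 3.5 applies. ∎

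## IV. An attracting cycle

Theorem 3.2 does not assert that its periodic orbits are stable. We now show that they can be. The following result covers $f(q)=(1+q)^{-\gamma}$ with $\gamma>0$. It also covers the inverse-square signal mentioned in [2], outside the region where that signal is smoothed.

**Theorem 4.1.** *Let $\sigma(r)=f(|r|^2)$ be a signal on $\mathbb R^3$, let $p\ne0$, and put $q_0=|p|^2$. Suppose that $f',f'',f''',f''''$ are linearly independent on every interval $(q_0,q_1)$. Then, for every $\epsilon>0$, some swarm of eleven robots with radius less than $\epsilon$ has a hyperbolic attracting periodic orbit within distance $\epsilon$ of $p$.*

*Proof.* Take a unit vector $e\perp p$, and orthonormal coordinates on $E=e^\perp$ in which $p=(\rho,0)$.

The 3-jets at $q_0$ of the functions $f(q+t^2)-f(q)$, for $0<t<\epsilon/2$, span $\mathbb R^4$. Otherwise a non-trivial combination of $f,f',f'',f'''$ would be constant on an interval $(q_0,q_1)$, contrary to the hypothesis. Choose $t_1,\dots,t_4$ that give a basis. Also choose $y_1,y_2,y_3\in E$ with zero sum and

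$$\sum_iy_iy_i^T=P=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

For $z_1,\dots,z_4\in E$ and small $\eta>0$, consider the swarm

$$\pm t_je+\tfrac12\eta^2z_j\quad(1\le j\le4),\qquad \eta y_i-\tfrac13\eta^2\sum_jz_j\quad(1\le i\le3).$$

The plane $E$ is invariant by symmetry. On it, writing $q=|r|^2$, we have locally in $C^1$

$$F_X(r)=-2\eta^2f'(q)\big(W(q)-Pr+O(\eta)\big),\qquad W(q)=\sum_j\frac{f(q+t_j^2)-f(q)}{-2f'(q)}\,z_j.$$

The prefactor is positive, and the $z_j$ can give $W$ any 3-jet at $q_0$. For small $\delta>0$, we choose the jet of

$$Pp+\delta\,h\Big(\frac{q-q_0}{2\rho\delta}\Big)\binom11,\qquad h(s)=4s-\frac{s^3}3.$$

Then $z_j=O(\delta^{-2})$. The Taylor remainder of $W$ is thus $O(\delta^{-2}|q-q_0|^4)$, and its derivative is $O(\delta^{-2}|q-q_0|^3)$. Substituting $r=p+\delta\xi$ in $\dot r=W(q)-Pr$ gives

$$\dot\xi=h(\xi_1)\binom11-P\xi+O(\delta)$$

in $C^1$ on compact sets. With $\zeta=\xi_1-\xi_2$, the limiting system is

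$$\dot\xi_1=\zeta+\xi_1-\xi_1^3/3,\qquad\dot\zeta=-\xi_1.$$

This is the van der Pol oscillator, which has a hyperbolic attracting cycle [9]. The cycle persists in $E$ if we take first $\delta$ and then $\eta$ small.

Finally, on $E$ we have $\partial_e(e\cdot F_X)=2\sum_i(e\cdot x_i)^2f'(|r+x_i|^2)<0$. The Floquet multiplier normal to $E$ therefore also lies in $(0,1)$. ∎

By hyperbolicity, this trap survives small errors in the formation and in the initial position. It is also present when the direction is normalised to unit speed as in [2], since normalisation does not change the non-stationary orbits.

## V. Conclusions

Within the class of Definition 2.1, global stability for all formations is a property of Gaussian signals alone. In dimension at least three, so is the absence of periodic motion. In the plane, the absence of periodic motion is equivalent to log-concavity. Simulations on Gaussian and quadratic signals therefore cannot reveal these failures, and a guarantee of global stability for any other signal must restrict the formations, even among arbitrarily small ones.

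We have not determined which signals admit attracting cycles. Nor have we determined how many robots a planar cycle requires, since the construction in Theorem 3.5 uses large swarms.

## Appendix

We prove Theorem 3.2. An affine change of coordinates alters radii by a bounded factor, so we may assume that $r^*=0$ and $H_\sigma(0)=-I$. Put $u=\sigma(0)-\sigma$ and $(m_1,m_2,m_3,m_4)=(1,1,1,N-3)$.

A *needle* consists of four distinct collinear points $p_j=c+t_je$, with $|e|=1$, such that

$$\sum_jm_jt_j=0,\qquad\sum_jm_jt_j\,\sigma(p_j)=0,\qquad\sum_jm_jt_j\,\partial_e\sigma(p_j)<0.\tag{2}$$

It represents a collinear formation at rest, with $m_j$ robots at $p_j$. The needle is *flexible* if the four vectors $(1,\sigma(p_j),\nabla\sigma(p_j))\in\mathbb R^{n+2}$ are linearly independent.

The first three lemmas show that every non-Gaussian signal has short flexible needles. We then thicken one of them into a swarm.

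**Lemma A.1.** *Let $|e|=1$, $a<0<b$ and $\phi(t)=u(p+te)$. Suppose that $\phi(a)=\phi(b)$ and that $t\phi'(t)>0$ on $[a,b]\setminus\{0\}$. If the segment $p+[a,b]e$ contains no flexible needle, then for every $v\in\mathbb R^n$ there are constants $\alpha,\beta,\gamma$ such that, on this segment,*

$$\partial_vu=\alpha+\beta u+\gamma\,\partial_eu.\tag{3}$$

*Proof.* Let $\Psi(t)=(1,u,\partial_eu,\partial_vu)(p+te)$. For $s\in(a,0)$, let $\bar s\in(0,b)$ be the point with $\phi(\bar s)=\phi(s)$. It depends smoothly on $s$.

Let $\tau^0$ be either $(s,s,s,\bar s)$ or $(s,s,\bar s,\bar s)$. For $\tau\in\mathbb R^4$, put $t_j=\tau_j-\frac1N\sum_km_k\tau_k$. When $\tau=\tau^0$, the function

$$h\mapsto\sum_jm_jt_j\,\phi(\tau_j+h)$$

vanishes at $h=0$. Its derivative there is positive, because $t_j$ and $\phi'(\tau_j)$ have the same sign. For $\tau$ near $\tau^0$, it therefore has a zero $h(\tau)$ with positive derivative, and $h(\tau)\to0$ as $\tau\to\tau^0$.

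If the $\tau_j$ are distinct, the points $p+(\tau_j+h(\tau))e$ form a needle. It is not flexible, so the four vectors $\Psi(\tau_j+h(\tau))$ are dependent. Taking divided differences and letting $\tau\to\tau^0$, for each of the two choices of $\tau^0$, gives

$$\det\big(\Psi(s),\Psi'(s),\Psi''(s),\Psi(\bar s)\big)=\det\big(\Psi(s),\Psi'(s),\Psi(\bar s),\Psi'(\bar s)\big)=0.\tag{4}$$

The first three coordinates of $\Psi(s),\Psi'(s),\Psi(\bar s)$ have determinant $\phi'(s)(\phi'(\bar s)-\phi'(s))\ne0$. So there is a unique covector $\ell(s)$ with last coordinate $1$ that annihilates these three vectors, and it is smooth in $s$. By (4), it also annihilates $\Psi''(s)$ and $\Psi'(\bar s)$.

Differentiating the three defining equations now shows that $\ell'(s)$ annihilates $\Psi(s),\Psi'(s),\Psi(\bar s)$. Its last coordinate is zero, so $\ell'(s)=0$. Thus a single covector with last coordinate $1$ annihilates $\Psi$ on $[a,b]$, which is (3). ∎

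Let $f_\lambda$ solve $f'=1+\lambda f$ with $f(0)=0$. Thus $f_\lambda(q)=(\exp(\lambda q)-1)/\lambda$ for $\lambda\ne0$, and $f_0(q)=q$.

**Lemma A.2.** *If some neighbourhood of $0$ contains no flexible needle, then $u(r)=f_\lambda(|r|^2/2)$ near $0$ for some $\lambda\in\mathbb R$.*

*Proof.* A sufficiently small sublevel set of $u$ is convex and lies in that neighbourhood, and $H_u$ is positive definite on it. Lemma A.1 applies to its chords. Hence (3) holds on every chord of a small ball about $0$, with constants depending on the chord and on $v$. We work in this ball and write

$$u=\tfrac12|r|^2+C(r)+Q(r)+O(|r|^5),$$

where $C$ and $Q$ are homogeneous polynomials of degrees three and four.

First consider a diameter $\{te\}$ and a vector $v\perp e$. Since $\partial_vu(te)=t^2\partial_vC(e)+O(t^3)$, the constants in (3) are $\alpha=\gamma=0$ and $\beta=2\partial_vC(e)$. With $h(r)=2C(r)/|r|^2$, this says that $\partial_v(\log u-h)(te)=0$ for $t\ne0$. Spheres are connected, so $u\exp(-h)$ is radial.

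The coefficient of $t^4$ in $u(te)\exp(-2tC(e))$ is $Q(e)-C(e)^2$. It must equal a constant $k$ on the unit sphere, so

$$C(r)^2=|r|^2\big(Q(r)-k|r|^4\big).$$

For $n\ge2$, the polynomial $|r|^2$ is irreducible over $\mathbb R$, and hence divides $C$. Thus $h$ is linear, and

$$u(r)=f(q)\exp(\omega\,v\cdot r),\qquad q=|r|^2/2,$$

for some unit vector $v$, some $\omega\in\mathbb R$ and some function $f$. The function $f$ is smooth on an interval $(0,q_1)$, and $f(q)/q\to1$ as $q\to0$. Fix a unit vector $e\perp v$. Since $f(t^2/2)=u(te)$, the function $f$ is strictly increasing.

Next consider the chord $\{sv+te\}$, with $s>0$ small. On it, $u$ and $\partial_vu=sf'(q)\exp(\omega s)+\omega u$ are even in $t$, while $\partial_eu$ is odd. The even part of (3) shows that $f'$ is an affine function of $f$ on $[s^2/2,q_1)$. These intervals are nested and $f$ is not constant on them, so the affine function is independent of $s$. The behaviour of $f$ at $0$ gives $f=f_\lambda$ for some $\lambda$.

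Finally, apply (3) to $\partial_eu$ on the chord $\{se+tv\}$. With $q=(s^2+t^2)/2$, it reads

$$(s-\gamma t)f_\lambda'(q)=\alpha\exp(-\omega t)+(\beta+\gamma\omega)f_\lambda(q).$$

Its odd part is $\gamma t\exp(\lambda q)=\alpha\sinh(\omega t)$, an identity between entire functions of $t$. If $\omega\ne0$, taking $t=i\pi/\omega$ gives $\gamma=0$, and then $\alpha=0$. This leaves $s(1+\lambda f_\lambda)=\beta f_\lambda$, which is impossible because $s\ne0$ and $f_\lambda$ is not constant. Hence $\omega=0$. ∎

**Lemma A.3.** *If $\sigma$ is not Gaussian, there is a sequence of flexible needles whose points converge to a single point $p$ and whose directions converge to a vector $e_0$, such that one of the following holds:*

1. *$p=0$;*
2. *$p\ne0$, $e_0\perp p$, and $u(r)=f_\lambda(|r|^2/2)$ on the ball $|r|\le|p|$ for some $\lambda$.*

*Proof.* If every neighbourhood of $0$ contains a flexible needle, the first alternative holds by compactness of the unit sphere. Otherwise, by Lemma A.2, there is a largest $R\in(0,\infty]$ such that $u=f_\lambda(|r|^2/2)$ for $|r|\le R$. If $R=\infty$, the decay of $\sigma$ forces $\lambda=-1/\sigma(0)$, and $\sigma$ is Gaussian. So $R<\infty$.

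Put $\kappa=\exp(\lambda R^2/2)$. For $0<\delta<R$, consider the segments

$$\{\rho v+te:|t|\le\delta\},\qquad R-\delta\le\rho<R,\quad v,e\text{ orthonormal}.$$

By compactness, it suffices to show that for every small $\delta$ one of them contains a flexible needle. Suppose that none does.

If $\delta$ is small, the function $\phi(t)=u(\rho v+te)$ satisfies $\phi'(0)=0$ and $\kappa/2\le\phi''\le2\kappa$ on every such segment. It therefore reaches the value $\phi(0)+\kappa\delta^2/4$ once in $[-\delta,-\delta/2]$ and once in $[\delta/2,\delta]$. By Lemma A.1, identity (3) holds for $|t|\le\delta/2$.

Near $t=0$ the segment lies inside the ball of radius $R$, where $\partial_vu=\rho(1+\lambda u)$. The functions $1,\phi,\phi'$ are independent near $0$, so this determines the constants in (3). Thus

$$\frac{\partial}{\partial\rho}u(\rho v+te)=\rho\big(1+\lambda u(\rho v+te)\big),\qquad R-\delta\le\rho<R,\quad|t|\le\delta/2.$$

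The function $f_\lambda((\rho^2+t^2)/2)$ solves the same differential equation in $\rho$. It has the same value at $\rho=R-\delta$, because $(R-\delta)^2+\delta^2/4\le R^2$. The two solutions therefore agree up to $\rho=R$. Varying $v$ and $e$, we obtain $u=f_\lambda(|r|^2/2)$ for $|r|^2\le R^2+\delta^2/4$, contradicting the choice of $R$. ∎

We now attach some linear data to a flexible needle. Let $E=e^\perp$, let $d=n-1$, and let $\Pi$ be the orthogonal projection onto $E$. Put $g=\sum_jm_jt_j\nabla\sigma(p_j)$, so that $g\cdot e<0$, and define

$$T\xi=\xi-\frac{g\cdot\xi}{g\cdot e}\,e,\qquad\xi\in E.$$

**Lemma A.4.** *If $\sigma$ is not Gaussian, there are arbitrarily short flexible needles, together with numbers $a_j,b_j$ $(1\le j\le4)$ and distinct vectors $y_4,\dots,y_N\in E$ with zero sum, that have the following properties. Write*

$$\nu=\sum_ja_j\nabla\sigma(p_j),\qquad\mu=\sum_jb_j\nabla\sigma(p_j),\qquad P=\sum_iy_iy_i^T,$$

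$$M=\Pi\big(H_\sigma(p_4)-\nabla\sigma(p_4)\nu^T\big)T:E\to E.$$

1. *We have $\sum a_j=\sum b_j=\sum b_j\sigma(p_j)=0$, $\sum a_j\sigma(p_j)=1$ and $\mu\in E$.*
2. *The pair $(PM,\mu^T)$ is observable: the covectors $\mu^T(PM)^k$, $0\le k<d$, are independent on $E$.*
3. *If $N\ge n+3$, the $y_i$ span $E$.*

*Proof.* Take the sequence from Lemma A.3. Put $\kappa=1$ in the first alternative and $\kappa=\exp(\lambda|p|^2/2)$ in the second. In both cases $H_\sigma(p)e_0=-\kappa e_0$. By Taylor's theorem, $g/\sum_jm_jt_j^2\to-\kappa e_0$. Hence $T$ differs from the inclusion of $E$ by $o(1)$.

Set $a_4=0$, and let $a_1,a_2,a_3$ be the coefficients of the second divided difference at $t_1,t_2,t_3$, rescaled so that $\sum a_j\sigma(p_j)=1$. This is possible far along the sequence, since $\partial_{e_0}^2\sigma(p)\ne0$. Then $\sum a_j=0$ and

$$\nu\to\frac{\nabla\partial_{e_0}^2\sigma(p)}{\partial_{e_0}^2\sigma(p)}.$$

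In the first alternative, $\nu$ is bounded and $\nabla\sigma(p_4)\to0$. In the second, $\nu\to\lambda p$, $\nabla\sigma(p)=-\kappa p$ and $H_\sigma(p)=-\kappa(I+\lambda pp^T)$. In both cases it follows that

$$\|M+\kappa I\|\to0.\tag{5}$$

Choose a non-zero solution $(b_j)$ of the three equations $\sum b_j=\sum b_j\sigma(p_j)=\sum b_j\partial_e\sigma(p_j)=0$. Then $\mu\in E$, and $\mu\ne0$ by flexibility. Rescale $(b_j)$ and choose an orthonormal basis of $E$ so that $\mu=(1,\dots,1)^T$. In this basis, take

$$P=\operatorname{diag}(0,1,\dots,d-1)\ \text{ if }N=n+2,\qquad P=\operatorname{diag}(1,\dots,d)\ \text{ if }N\ge n+3.$$

In either case $N-3\ge\operatorname{rank}P+1$, with equality when $P=0$. So there are $N-3$ distinct vectors with zero sum that span the range of $P$. A linear automorphism of that range turns them into the required $y_i$.

The observability matrix of $(-\kappa P,\mu^T)$ is a fixed invertible Vandermonde matrix. By (5), the pair $(PM,\mu^T)$ is observable far enough along the sequence. ∎

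*Proof of Theorem 3.2.* Proposition 3.1 shows that (a) implies (b), and (b) clearly implies (c), (d) and (e). Suppose that $\sigma$ is not Gaussian. We show that (c), (d) and (e) fail under their respective hypotheses.

Fix the data of Lemma A.4, with $\max_j|t_j|<D_0$. For $z,w\in E$, put $z_j=a_jz+b_jw$ and

$$x_j=t_je+\eta^2z_j\quad(1\le j\le3),\qquad x_i=t_4e+\eta y_i+\eta^2z_4/m_4\quad(4\le i\le N).\tag{6}$$

For bounded $z,w$ and small $\eta>0$, this is a geometry of radius less than $D_0$.

Since $\sum y_i=0$, the component $\Pi F_X$ and its first derivative in $\eta$ vanish at $\eta=0$. Therefore

$$F_X=G\,e+\eta^2K,$$

where the scalar $G$ and the vector $K\in E$ are smooth in $(r,z,w,\eta)$. At $\eta=0$,

$$G=\sum_jm_jt_j\,\sigma(r+t_je),\qquad K=\sum_j\sigma(r+t_je)\,z_j+P\nabla\sigma(r+t_4e).$$

If also $r=c$, then $G=0$, $\nabla G=g$ and $K=z+P\nabla\sigma(p_4)$.

Put $r=c+se$. At $s=\eta=0$, the derivative of $(G,K)$ with respect to $(s,z)$ is block triangular, with diagonal blocks $g\cdot e$ and $I$. For $w$ in a given bounded set and small $\eta$, the implicit function theorem gives smooth functions $s(w,\eta)$ and $z(w,\eta)$ for which $c+se$ is a rest point. They satisfy $s(w,0)=0$ and $z(w,0)=-P\nabla\sigma(p_4)$. We use this $z$ from now on.

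We next compute the spectrum at this rest point. Subscripts $e$ and $E$ denote derivatives in $r$ along $e$ and along $E$. At $\eta=0$, the Schur complement of $G_e$ is

$$J(w):=K_E-\frac{K_eG_E}{G_e}=\big(z\nu^T+w\mu^T+PH_\sigma(p_4)\big)T=PM+w\mu^T.$$

For $\eta>0$,

$$\eta^{-2d}\det(\eta^2\zeta I-F_X')=\det\begin{pmatrix}\eta^2\zeta-G_e&-G_E\\-K_e&\zeta I-K_E\end{pmatrix}.$$

The right side is smooth through $\eta=0$, where it equals $-(g\cdot e)\det(\zeta I-J(w))$. Suppose that $J(w)$ has simple eigenvalues $\zeta_k(w)$. Then $F_X'$ has $d$ eigenvalues $\eta^2\zeta_k(w,\eta)$, where $\zeta_k(w,\eta)$ is smooth and equals $\zeta_k(w)$ at $\eta=0$. Taking the trace shows that the remaining eigenvalue tends to $g\cdot e<0$.

By observability and the pole-placement theorem [12], every monic real polynomial of degree $d$ is the characteristic polynomial of $J(w)$ for exactly one $w$. This $w$ depends affinely on the coefficients. We may therefore prescribe the spectrum along a smooth path $w(\theta)$, $|\theta|\le1$, and then fix a sufficiently small $\eta>0$. Note also that $F_X$ takes values in the span of the $x_i$, so the geometry (6) is non-degenerate whenever $F_X'$ is invertible at some point.

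*Failure of (c).* Prescribe the spectrum $\{\theta\}\cup\{-k:2\le k\le d\}$. At $\theta=1$, the Jacobian at the rest point is invertible and has a positive eigenvalue. We obtain a swarm with an unstable rest point.

*Failure of (d).* Use the same path, with $N\ge n+3$. The $y_i$ span $E$ and the $t_j$ are distinct, so every geometry on the path is non-degenerate. Suppose that each has only one rest point. Then the Brouwer degree of $F_X$ on a large ball is independent of $\theta$. At $\theta=\pm1$ this degree is the sign of $\det F_X'$ at the rest point, and these two signs are opposite. Hence some swarm on the path has a second rest point.

*Failure of (e).* Let $n\ge3$, and prescribe the spectrum $\{\theta\pm i\}\cup\{-k:3\le k\le d\}$. The Jacobian at the rest point is invertible along the whole path, so all the geometries are swarms. At some $\theta_0$ near $0$, a simple pair of non-zero eigenvalues crosses the imaginary axis with non-zero speed, and all other eigenvalues are negative. Under these conditions, Hopf's theorem [13] gives non-constant periodic orbits at parameter values arbitrarily close to, and possibly equal to, $\theta_0$. This existence statement requires no condition on the nonlinear terms. Hence some swarm of $N$ robots with radius less than $D_0$ has a periodic orbit. ∎
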